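# On Markov Equivalence and Identifiability in the Presence of Deterministic Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Observed variables are often exact functions of one another, and such relations break the faithfulness assumption used in causal discovery. For arbitrary functional forms, Li et al. (2024) identify the edges incident to variables outside the deterministic clusters. Their theorem requires the true graph to be the unique sparsest Markov representation (SMR), and it restricts the parent sets. We drop both hypotheses and determine what can be identified. Under the Markov and non-deterministic faithfulness assumptions alone, the distribution determines the equivalence class of a *saturated graph*, whose parent sets are closed under functional determination. Under a closed form of faithfulness, which holds for almost every linear Gaussian model, this invariant is complete. Together with the functional dependencies, it characterizes Markov equivalence and gives all possible sets of noisy variables and their parents, including those inside overlapping clusters. It can be learned with $O(d^{k+2})$ tests on $d$ variables when noisy variables have at most $k$ parents, whatever the cluster sizes. For invertible relations, we also obtain a necessary and sufficient condition for identifying the adjacencies between the clusters and the other variables.

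## 1 Introduction

Causal discovery seeks a causal graph from observational data. Most of its guarantees assume that each variable has its own noise. Yet data sets routinely contain totals, ratios, unit conversions and discretized copies, which are noiseless functions of other variables.

Constraint-based methods such as PC [2] and score-based methods such as GES [3] recover the Markov equivalence class (MEC) under faithfulness. This class is described by its skeleton and v-structures [4]. With deterministic relations, conditioning on a set also fixes everything that the set determines. Graphs with different skeletons can then be indistinguishable, so the usual MEC is no longer the right target.

Several works address determinism. D-separation reads independencies off a given graph with deterministic nodes [5], and Mooij [6] extends it to systems of equations. Glymour [7], Luo [8], Lemeire et al. [9] and Mabrouk et al. [10] adapt discovery algorithms to such data. Yang et al. [11] obtain identifiability in linear models with separable, for example non-Gaussian, sources. The closest work is that of Li et al. [1]. They allow arbitrary functional forms and prove partial identifiability under the SMR assumption [12] and a size condition. Their algorithm, DGES, takes time exponential in the number of clustered variables. To our knowledge, no earlier result characterizes what is identifiable in this general setting. Appendix A1 discusses further related work.

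**Contributions.** First, our main result identifies the saturated class without SMR and without a size condition (Theorem 4). Second, we prove that this invariant is complete (Theorem 5). This gives a characterization of Markov equivalence under determinism, a question raised in [1, Appendix A1, Q4]. Third, for invertible relations, we replace the sufficient conditions of [1] by necessary and sufficient ones (Theorem 6). Finally, we give an algorithm that needs no exact search (Theorem 3).

**Paper organization.** Section 2 states the assumptions, shows how SMR fails, and defines saturation. Section 3 gives the algorithm and Section 4 the identifiability theorems. Section 5 works through examples, and Section 6 concludes. The proofs are in Appendix A2.

## 2 Causal Discovery with Deterministic Relations

### 2.1 Causal Discovery and Common Assumptions

Let $V$ be a set of $d$ random variables with values in standard Borel spaces and joint distribution $P$. For a DAG $G$ on $V$, write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$ for its family, and $\mathrm{pre}(v)$ for its predecessors in a fixed topological order. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors. Conditional independence is written $X\perp Y\mid Z$, and d-separation is written $X\perp_G Y\mid Z$. We abbreviate $X\cup Y$ to $XY$ and $S\cup\{v\}$ to $S+v$.

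**Terminologies.** The *closure* $\mathrm{cl}(S)$ is the set of variables that are almost surely functions of $S$. A set is *closed* if it equals its closure, and *irredundant* if no member is determined by the others. A vertex of $G$ is *noisy* if $v\notin\mathrm{cl}(\mathrm{pa}(v))$, and *noiseless* otherwise.

Following [1], a *minimal deterministic cluster* (MinDC) is a set $T+v$, where $v\notin T$ and $T$ is an inclusion-minimal set determining $v$. The *deterministic cluster* (DC) is the union of the MinDCs. The *non-deterministic cluster* (NDC) is its complement, and the *bridge set* (BS) consists of the edges between the two. The relations are *invertible* if each member of a MinDC is determined by the other members. This holds in all linear models.

A DAG is *reduced* if noisy vertices have irredundant parent sets and noiseless vertices have minimal determining sets as parents.

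**Assumption 1 (Markov).** Given its parents in $G$, every variable is independent of its non-descendants.

**Assumption 2 (SMR [12]).** Every Markov DAG outside the MEC of $G$ has more edges than $G$.

**Assumption 3 (Non-deterministic Faithfulness [1, 7]).** If $x,y\notin\mathrm{cl}(S)$ are distinct variables and $x\perp y\mid S$, then $x\perp_G y\mid S'$ for some $S'\subseteq\mathrm{cl}(S)$.

**Assumption 4 (Closed Faithfulness).** Assumption 3 holds with $S'=\mathrm{cl}(S)$.

**Remarks:** Assumption 3 restates Assumption 3 of [1] in its weakest reading, with $x$ and $y$ single variables. We call a DAG *admissible* if it satisfies Assumptions 1 and 3. Our main theorem needs only admissibility. The algorithm and the converse statements use Assumption 4, which is ordinary faithfulness when there is no determinism. We never assume SMR. Note that SMR forces a Markov DAG to be reduced, since otherwise an edge could be deleted.

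**Proposition 1 (Genericity).** *Fix a DAG and independent Gaussian noises with variances $\omega_v\ge0$, any of which may vanish. For Lebesgue-almost all edge coefficients, the linear model satisfies Assumptions 1 and 4.*

### 2.2 SMR Violation by Deterministic Relations

The main theorem of Li et al. [1, Theorem 3] is the following. Suppose that Assumptions 1–3 hold, and that each NDC variable has fewer than $|C|-1$ parents and undirected neighbors in each MinDC $C$. Then the BS and NDC parts of $G$ are identified up to its MEC.

The next two generic linear Gaussian models satisfy all these hypotheses except SMR.

*Example 1.* Let $a\to x\leftarrow b$ and $x\to x'$, with $x'$ noiseless. Exchanging $x$ and $x'$ gives an equally sparse admissible DAG with a different bridge set.

*Example 2.* Let $s\to t$, $\{s,t\}\to p$, $\{s,t\}\to q$, $\{q,r\}\to z$ and $\{p,q\}\to n$, with $p$ and $z$ noiseless. Changing the parents of $q$ to $\{s,p\}$ gives an equally sparse Markov DAG. Section 5 shows that the adjacencies of $n$ are identifiable, whereas the v-structure $p\to n\leftarrow q$ is not.

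Thus SMR can fail for almost all parameter values, and the conclusion of [1] can fail with it. A theorem without SMR needs a different invariant.

### 2.3 Intuitive Solution: Saturation

A parent set carries the same information as its closure. We therefore record only closures.

**Definition 1 (Saturated Class).** Let $G$ be Markov. The *block* of a noisy vertex $v$ is
$$B_v=\mathrm{cl}(\mathrm{fa}(v))\setminus\mathrm{cl}(\mathrm{pa}(v)).$$
Variables in no block are *derived*, and $R$ denotes the set of them. Order each block arbitrarily. In the *saturated graph* $\bar G$, the parents of $a\in B_v$ are $\mathrm{cl}(\mathrm{pa}(v))$ and the earlier members of $B_v$. Derived variables have no parents. Let $\mathcal C$ be the set of DAGs Markov equivalent to $\bar G$ in which no member of $R$ has a parent. The *saturated class* is $[G]=(R,\mathcal C)$.

**Definition 2 (Tied and Cut Sets).** A set $A$ is *tied* in $G$ if $A\subseteq\mathrm{cl}(\mathrm{fa}(v))$ and $A\not\subseteq\mathrm{cl}(\mathrm{pa}(v))$ for some $v$. A triple $(X,Y\mid Z)$ *cuts* $A$ if $A\subseteq\mathrm{cl}(XYZ)$ but $A$ lies in neither $\mathrm{cl}(XZ)$ nor $\mathrm{cl}(YZ)$.

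For instance, if $z=x+y$ for independent Gaussians $x,y$, then $(x,y\mid\emptyset)$ cuts $\{z\}$.

**Lemma 2 (Tied Sets).** *Let $G$ be Markov.*

*(a) The blocks are disjoint and $\bar G$ is acyclic. The class $[G]$ and the tied sets of size at most three determine each other. In particular, $[G]$ does not depend on the block orders.*

*(b) If $A\not\subseteq\mathrm{cl}(\emptyset)$ is not tied, then $(v,\mathrm{pre}(v)\mid\mathrm{pa}(v))$ cuts $A$ for some noisy $v$.*

*(c) Under Assumption 4, no conditional independence of $P$ cuts a tied set.*

## 3 Saturated Class Search

Lemma 2 suggests discarding every small set that some independence cuts. Although such an independence may involve many variables, it can be assembled from tests of low order.

**Algorithm 1: Saturated Class Search**

**Input:** an integer $k$, and tests for $x\perp y\mid S$ and for $x\in\mathrm{cl}(S)$.
**Output:** a set $R$, a skeleton and its v-structures.

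1. *(Phase 1: Initialize.)* List all $A\subseteq V$ with $|A|\le3$ and $A\not\subseteq\mathrm{cl}(\emptyset)$.
2. *(Phase 2: Remove cut sets.)* For each $S$ with $|S|\le k$ and each $v\notin\mathrm{cl}(S)$, compute $Y=\{y\ne v: v\perp y\mid S\}$. Remove every set cut by $(v,Y\mid S)$.
3. *(Phase 3: Read off the class.)* Put $a$ in $R$ if $\{a\}$ is not on the list. Join $a$ and $b$ if $\{a,b\}$ is on the list. Mark an unshielded triple as a v-structure if its vertex set is on the list.

**Theorem 3 (Correctness).** *Suppose that Assumptions 1 and 4 hold and that every noisy vertex has at most $k$ parents. With correct test answers, Algorithm 1 returns $R$ and the skeleton and v-structures of $\bar G$. It uses $O(d^{k+2})$ independence tests of order at most $k$, $O(d^{k+2})$ determinism tests, and $O(d^{k+4})$ further time.*

**Remarks:** The number, size and overlap of the MinDCs are unrestricted, as is the in-degree of noiseless vertices. There are finitely many possible queries, so the algorithm is pointwise consistent whenever its tests are.

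## 4 Identifiability Conditions

We first state the main result, and then show that it cannot be strengthened on the noisy part of the graph.

**Theorem 4 (Identifiability).** *Let $G$ and $H$ both satisfy Assumptions 1 and 3 for $P$. Then they have the same tied sets, and $[G]=[H]$. Moreover, $H$ induces the same subgraph on the NDC as a member of $\mathcal C$.*

**Remarks:** In particular, the skeleton and v-structures of the subgraph on the NDC are always identifiable. The theorem also reaches inside the DC: it identifies the derived variables, which are noiseless in every admissible DAG.

For $\Gamma\in\mathcal C$, let $N_\Gamma=\{v\notin R: v\notin\mathrm{cl}(\mathrm{pa}_\Gamma(v))\}$. A DAG $H$ *realizes* $\Gamma$ if its noisy vertices are exactly $N_\Gamma$, and $\mathrm{cl}(\mathrm{pa}_H(v))=\mathrm{cl}(\mathrm{pa}_\Gamma(v))$ for each of them.

**Theorem 5 (Completeness).**

*(a) Let $G$ and $G'$ be Markov for distributions $P$ and $P'$ with the same closure operator. If $[G]=[G']$, then $G'$ is Markov for $P$. If both pairs satisfy Assumption 4, then $P$ and $P'$ have the same conditional independencies if and only if $[G]=[G']$.*

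*(b) Every admissible DAG realizes a member of $\mathcal C$. Conversely, suppose that $G$ satisfies Assumptions 1 and 4. Choose $\Gamma\in\mathcal C$ and, for $v\in N_\Gamma$, any sets $T_v$ with $\mathrm{cl}(T_v)=\mathrm{cl}(\mathrm{pa}_\Gamma(v))$. Then some DAG satisfying Assumptions 1 and 4 for the same $P$ realizes $\Gamma$ with these parent sets. It can be chosen reduced if every $T_v$ is irredundant.*

**Remarks:** Without determinism, part (a) is the Verma–Pearl theorem [4]. In generic linear Gaussian models the closure is itself graphical: the rank of $S$ is the largest number of vertex-disjoint directed paths from noisy vertices to $S$ [17]. By Proposition 1, part (a) is then a graphical criterion for equivalence of entire graphs, including the DC. If the MinDCs are disjoint, the parents of noiseless vertices in a reduced DAG are forced, so part (b) lists entire graphs.

The identifiability conclusion of [1] is recovered by adding SMR. If two Markov pairs satisfying SMR have the same closure and saturated class, part (a) makes each graph Markov for the other distribution. SMR then forces the graphs to have the same MEC.

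**Theorem 6 (Sharp Partial Identifiability).** *Suppose that the relations are invertible and no variable is constant. Let $G$ be reduced and admissible, and consider the conditions*

*i. $|\mathrm{pa}(n)\cap C|<|C|-1$ for every NDC variable $n$ and every MinDC $C$;*

*ii. $B_v=\{v\}$ for every child $v$ of an NDC variable.*

*If both hold, every reduced admissible DAG agrees with a member of $\mathcal C$ on all edges incident to the NDC. Hence the BS and NDC adjacencies are identifiable. Under Assumption 4, every member of $\mathcal C$ arises in this way.*

*If Assumption 4 holds and either condition fails, some reduced DAG satisfying Assumptions 1 and 4 differs from $G$ in a BS adjacency.*

**Remarks:** Condition (i) is the size condition of [1], imposed on parents only. The local condition (ii) takes the place of SMR. Under both conditions and Assumption 4, the identifiable BS and NDC orientations are exactly those shared by all members of $\mathcal C$.

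## 5 Examples

**Example 1, continued.** Here $B_x=\{x,x'\}$, so condition (ii) fails. The saturated class shows that $a$ and $b$ cause this block. It cannot show which member receives the noise.

**Example 2, continued.** The MinDCs are $\{s,t,p\}$ and $\{q,r,z\}$, and $R=\{z\}$. Both conditions of Theorem 6 hold, so the neighbors of $n$ are identified although SMR fails. The graph $\bar G$ is complete on $\{s,t,p,q\}$, and its only other edges are $p\to n$ and $q\to n$. It has no v-structure. Ordering its nontrivial component as $n,p,q,s,t$ gives a member of $\mathcal C$, and hence a reduced admissible DAG with $p\leftarrow n\to q$.

**Overlapping clusters.** Take a generic linear model with roots $x_1,x_2,x_3$, noiseless vertices $\{x_1,x_2\}\to z_1$ and $\{x_2,x_3\}\to z_2$, and a noisy vertex $\{x_1,x_2\}\to n$. The size condition fails. Still, $R=\{z_1,z_2\}$ is identified, and $\mathcal C$ has the single member $\{x_1,x_2,z_1\}\to n$. The possible parent sets of $n$ in reduced admissible DAGs are exactly the three pairs from $\{x_1,x_2,z_1\}$.

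## 6 Discussions and Conclusion

**Limitations.** The results concern population distributions and exact relations without latent confounding. We give no finite-sample rates or experiments. The algorithm and the converse statements require Assumption 4. When a noiseless variable has several minimal determining sets, Theorem 5(b) does not list which of them can be its parent set. Parametric restrictions such as non-Gaussianity may identify more.

**Conclusion.** Under determinism, the saturated class plays the role of the MEC. It is identifiable without SMR. Under closed faithfulness it is complete, and it can be learned in polynomial time when noisy variables have bounded in-degree.

# Appendix

## A1 Related Works

Without determinism, the tied sets of size at least two form the support of the characteristic imset [13]. Definition 2 adapts that idea to a closure operator. The observation that different sets can carry the same information about a target, and so give interchangeable edges, appears in [9]. Lemma 7 is a version of the lattice property of ancestral sets [18]. Using composition to pass from pairwise to global statements is a standard technique [19]; here the work lies in constructing a relation that has this property. For positive noise variances, Proposition 1 is classical [2]. Chen and Darwiche [20] study effect identification when the graph and its functional nodes are known.

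## A2 Proofs

### A2.1 Preliminaries

Independence refers to completed σ-fields. Sets may therefore overlap, and each may be replaced by its closure. We use symmetry, decomposition, weak union and contraction. A variable that is independent of itself given $Z$ is determined by $Z$, so
$$X\perp Y\mid Z\ \Longrightarrow\ \mathrm{cl}(XZ)\cap\mathrm{cl}(YZ)=\mathrm{cl}(Z).\tag{1}$$
Weak union and (1) give
$$AX\perp Y\mid Z\ \text{ and }\ A\subseteq\mathrm{cl}(XYZ)\ \Longrightarrow\ A\subseteq\mathrm{cl}(XZ).\tag{2}$$

We use three published facts.

- **(F1)** [15, 16] A DAG is Markov if and only if $v\perp\mathrm{pre}(v)\mid\mathrm{pa}(v)$ for all $v$. In that case all its d-separations are independencies.
- **(F2)** [15] For disjoint sets, $X\perp_G Y\mid S$ if and only if $\mathrm{An}(XYS)$ has a partition $(X',S,Y')$ with $X\subseteq X'$ and $Y\subseteq Y'$ such that the family of each of its vertices lies in $X'S$ or in $Y'S$. This is the moralization criterion.
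- **(F3)** [4, 14] DAGs are Markov equivalent if and only if they have the same skeleton and v-structures. An edge $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)+a$. Reversing it gives an equivalent DAG. Two equivalent DAGs are connected by covered reversals of only those edges on which they disagree.

Two sets are d-separated exactly when all pairs of their members are. Under Assumptions 1 and 4, writing $F=\mathrm{cl}(Z)$, we thus have
$$X\perp Y\mid Z\iff X\setminus F\text{ and }Y\setminus F\text{ are disjoint and d-separated by }F.\tag{3}$$

An NDC variable $n$ belongs to no MinDC. Hence
$$n\in\mathrm{cl}(S)\iff n\in S,\qquad \mathrm{cl}(S+n)=\mathrm{cl}(S)+n.\tag{4}$$

### A2.2 Proof of Proposition 1

Assumption 1 follows from independence of the noises. Fix $F=\{f_1,\dots,f_r\}$ and put $U=V\setminus F$. It suffices to show, for almost all coefficients, that if $F$ is closed then pairs d-connected given $F$ are dependent given $F$.

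Let $(Y_u)_{u\in U}$ solve the structural equations with the variables in $F$ replaced by zero, and put
$$m_f=\sum_{p\in\mathrm{pa}(f)\cap U}b_{pf}Y_p+\epsilon_f .$$
By induction in topological order, $u-Y_u$ and $f-m_f$ are linear combinations of earlier variables in $F$. Let $\Sigma_j$ be the covariance of $Y$ given $m_{f_1},\dots,m_{f_j}$. Then $\Sigma_r$ is the covariance of $U$ given $F$.

Write $x\sim_0y$ if $x,y$ have a common ancestor in the subgraph on $U$. Write $x\sim_jy$ if $x\sim_{j-1}y$, or if each of $x,y$ is $\sim_{j-1}$-related to some parent of $f_j$ in $U$.

A d-connected pair is joined by a walk whose colliders lie in $F$ and whose other vertices lie in $U$. By deleting the part between repeated colliders, we may assume that the colliders are distinct. Splitting at the collider of largest index and using induction gives $x\sim_ry$.

We claim that for almost all coefficients, either $\Sigma_j$ has a zero diagonal entry, or $\Sigma_j(x,y)\neq0$ whenever $x\sim_jy$.

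For $j=0$, a vertex with no ancestor of positive noise variance in the subgraph on $U$ has variance zero. If there is no such vertex, related pairs share an ancestor of positive noise variance. Their covariance is then a polynomial that is positive at positive coefficients, so it is almost everywhere nonzero.

For the induction step, zero variances persist, so assume that $\Sigma=\Sigma_{j-1}$ has positive diagonal and satisfies the second alternative. Let $T=\mathrm{pa}(f_j)\cap U$. If $T$ is empty, nothing changes. Otherwise $\Sigma$ does not depend on $\beta=(b_{pf_j})_{p\in T}$, and for almost all $\beta$,
$$\Sigma_j(x,y)=\Sigma(x,y)-\frac{\lambda_x(\beta)\lambda_y(\beta)}{q(\beta)},\qquad \lambda_x(\beta)=\Sigma_{xT}\beta,\quad q(\beta)=\beta^\top\Sigma_{TT}\beta+\omega_{f_j}.$$
If $\omega_{f_j}=0$ and $\Sigma_{TT}$ has rank one, then $\Sigma_j(p,p)=0$ for $p\in T$. In all other cases, the polynomial $\Sigma(x,y)q-\lambda_x\lambda_y$ is nonzero for $x\sim_jy$:

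- If $\Sigma(x,y)=0$, then $x\not\sim_{j-1}y$, so both linear forms are nonzero by induction.
- If $\Sigma(x,y)\neq0$ and the polynomial vanished, $q$ would vanish on a linear hyperplane. This forces $\omega_{f_j}=0$ and rank one.

Fubini's theorem proves the claim. When $F$ is closed, $\Sigma_r$ has positive diagonal, so the second alternative holds. ∎

### A2.3 Two Auxiliary Lemmas

An *ordered system over $Z$* is a sequence of pairs $(\xi_i,\pi_i)$ of subsets of $V$ with the following properties. Put $\langle Q\rangle=\mathrm{cl}(Z\cup\bigcup_{i\in Q}\xi_i)$ and $I_i=\{1,\dots,i-1\}$. We require
$$\pi_i\subseteq\langle I_i\rangle,\qquad \xi_i\perp\langle I_i\rangle\mid Z\pi_i .$$
An index set $Q$ is *grounded* if $\pi_i\subseteq\langle Q_{<i}\rangle$ for all $i\in Q$, where $Q_{<i}=Q\cap I_i$. Initial segments and unions of grounded sets are grounded.

**Lemma 7 (Grounded Sets).** *Let $Q,Q'$ be grounded.*

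*(a) The set $J=Q\cap Q'$ is grounded, $\langle Q\rangle\perp\langle Q'\rangle\mid\langle J\rangle$, and $\langle Q\rangle\cap\langle Q'\rangle=\langle J\rangle$.*

*(b) If $i\notin Q$, then $\xi_i\perp\langle Q\rangle\mid Z\pi_i$. If also $\pi_i\subseteq\langle Q\rangle$, then $Q+i$ is grounded.*

*Proof.* (a) The last assertion follows from the second by (1). Suppose that all three hold for the indices below $i$. If $i$ is in neither set, there is nothing to prove, so say $i\in Q$. Weak union gives $\xi_i\perp\langle Q'_{<i}\rangle\mid\langle Q_{<i}\rangle$. Contraction then gives
$$\langle Q_{<i}+i\rangle\perp\langle Q'_{<i}\rangle\mid\langle J_{<i}\rangle .$$
If also $i\in Q'$, move $\xi_i$ into the conditioning set, and note that $\pi_i\subseteq\langle Q_{<i}\rangle\cap\langle Q'_{<i}\rangle=\langle J_{<i}\rangle$.

(b) Part (a), applied to $I_i+i$ and $Q\cup I_i$, gives $\xi_i\perp\langle Q\rangle\mid\langle I_i\rangle$. Contract this with $\xi_i\perp\langle I_i\rangle\mid Z\pi_i$. For the last claim, use $\langle Q\rangle\cap\langle I_i\rangle=\langle Q_{<i}\rangle$. ∎

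Let $G$ be Markov, with set of noisy vertices $N$. Since $\mathrm{cl}(\mathrm{pre}(v))=\mathrm{cl}(N_{<v})$, the pairs $(\{v\},\mathrm{pa}(v))$ for $v\in N$ form an ordered system over $\emptyset$. Unless stated otherwise, "grounded" refers to this system.

Write $\mathrm{fa}(W)=\bigcup_{v\in W}\mathrm{fa}(v)$. Say that $(X,Y\mid Z)$ *splits* $G$ if there is a grounded set $W=W^1\sqcup W^2$ such that
$$Z\subseteq\mathrm{cl}(W),\quad \mathrm{fa}(W^1)\perp\mathrm{fa}(W^2)\mid Z,\quad X\subseteq\mathrm{cl}(Z\,\mathrm{fa}(W^1)),\quad Y\subseteq\mathrm{cl}(Z\,\mathrm{fa}(W^2)).$$

**Lemma 8 (Splitting).**

*(a) Splitting is symmetric and depends on $Z$ only through $\mathrm{cl}(Z)$. It is preserved by decomposition and weak union, and it holds if $X\subseteq\mathrm{cl}(Z)$.*

*(b) Every d-separation of $G$ splits $G$.*

*(c) A triple that splits $G$ cuts no set tied in $G$.*

*(d) If $(X,Y\mid Z)$ and $(X,Y'\mid Z)$ split $G$, so does $(X,YY'\mid Z)$.*

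*Proof.* (a) For the last assertion take $W^1=\emptyset$ and $W^2=N$. For the others, the same two sets remain a witness.

(b) Take a partition $(X',Z,Y')$ of $\mathrm{An}(XYZ)$ from (F2), and let $W=N\cap\mathrm{An}(XYZ)$. Each vertex of this ancestral set is determined by the members of $W$ that precede or equal it. So $W$ is grounded and determines $XYZ$. Put $v\in W$ in $W^1$ if $\mathrm{fa}(v)\subseteq X'Z$, and in $W^2$ otherwise. Then $X\,\mathrm{fa}(W^1)\perp Y\,\mathrm{fa}(W^2)\mid Z$, and (2) gives the two remaining inclusions.

(c) Let $A$ be tied at $v$, with $A\subseteq\mathrm{cl}(XYZ)\subseteq\mathrm{cl}(W)$. If $v\notin W$, Lemma 7(b) gives $v\perp W\mid\mathrm{pa}(v)$. Then (1) gives $A\subseteq\mathrm{cl}(\mathrm{pa}(v))$, a contradiction. So, say, $v\in W^1$. Then $AX\perp Y\mid Z$, and (2) gives $A\subseteq\mathrm{cl}(XZ)$.

(d) By Lemma 7(a), there is a least grounded set $W_0$ that determines $Z$. Call $D\subseteq W_0$ *detachable* if $\mathrm{fa}(D)\perp\mathrm{fa}(W_0\setminus D)\mid Z$. For detachable $D,D'$ we have
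$$\mathrm{fa}(D\cap D')\perp\mathrm{fa}(D\setminus D')\mid Z,\qquad \mathrm{fa}(D\cap D')\perp\mathrm{fa}(W_0\setminus D)\mid Z\,\mathrm{fa}(D\setminus D').$$
By contraction, $D\cap D'$ is detachable. The detachable sets therefore form a Boolean algebra, with atoms $D_1,\dots,D_m$.

Form a second system, over $Z$. It begins with the pairs $(\mathrm{fa}(D_j),\emptyset)$ and continues with $(\{v\},\mathrm{pa}(v))$ for $v\in N\setminus W_0$, in their original order. It is an ordered system. For the atoms this follows from detachability. For $v$, apply Lemma 7(b) to $W_0\cup N_{<v}$, and then add $Z$ by weak union.

Call the grounded sets of this system *$Z$-grounded*, and view them as subsets of $N$. For such a set, $\langle Q\rangle=\mathrm{cl}(Z\,\mathrm{fa}(Q))$. We claim that $(X,Y\mid Z)$ splits $G$ if and only if there are disjoint $Z$-grounded sets $Q^1,Q^2$ with $X\subseteq\langle Q^1\rangle$ and $Y\subseteq\langle Q^2\rangle$.

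Suppose that $W^1,W^2$ witness splitting. Then $W\supseteq W_0$, and each $W^i\cap W_0$ is detachable, hence a union of atoms. Fix $v\in W^1\setminus W_0$. Let $E^i\subseteq\mathrm{fa}(W^i)$ be the union of the terms $\xi$ belonging to $W^i$ that precede $v$ in the second system. Since $W_{<v}\subseteq E^1E^2$, we have $\mathrm{pa}(v)\subseteq\mathrm{cl}(E^1E^2)$. Also $\mathrm{pa}(v)E^1\perp E^2\mid Z$. By (2), $\mathrm{pa}(v)\subseteq\mathrm{cl}(ZE^1)$. Thus $W^1$ is $Z$-grounded, and likewise $W^2$.

Conversely, given $Q^1,Q^2$, add all unused atoms to $Q^1$. Lemma 7(a) gives $\mathrm{fa}(Q^1)\perp\mathrm{fa}(Q^2)\mid Z$. It remains to show that $W=Q^1Q^2\supseteq W_0$ is grounded. Let $v\in W$, and suppose inductively that $W_{<v}$ is grounded. If $v\in W_0$, its parents are determined by $(W_0)_{<v}$. Otherwise Lemma 7(a) gives
$$\mathrm{pa}(v)\subseteq\mathrm{cl}(W_0W_{<v})\cap\mathrm{cl}(N_{<v})=\mathrm{cl}(W_{<v}).$$
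This proves the claim.

Finally, let $(Q^1,Q^2)$ and $(\tilde Q^1,\tilde Q^2)$ be such pairs for the two given triples. By Lemma 7(a), $(Q^1\cap\tilde Q^1,\ Q^2\cup\tilde Q^2)$ is such a pair for $(X,YY'\mid Z)$. ∎

### A2.4 Proof of Lemma 2

A set $A\not\subseteq\mathrm{cl}(\emptyset)$ is *born* at the first $v$ with $A\subseteq\mathrm{cl}(\mathrm{pre}(v)+v)$. This vertex is noisy.

(a) By (1), $\mathrm{cl}(\mathrm{fa}(v))\cap\mathrm{cl}(\mathrm{pre}(v))=\mathrm{cl}(\mathrm{pa}(v))$. So members of $B_v$ are born at $v$, while members of $\mathrm{cl}(\mathrm{pa}(v))$ are constant or born earlier. This gives disjointness and acyclicity.

A set $A$ is tied if and only if $A\subseteq\mathrm{fa}_{\bar G}(a)$ for some $a\in A\setminus R$. For the forward direction, take the last member of $A\cap B_v$; the converse is immediate. Hence the tied singletons are the non-derived variables, and the tied pairs are the adjacencies of $\bar G$. The tied triples are its triangles and v-structures. Now apply (F3).

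(b) Let $A$ be born at $v$. Then $A\not\subseteq\mathrm{cl}(\mathrm{pre}(v))$. Also $A\not\subseteq\mathrm{cl}(\mathrm{fa}(v))$, since otherwise $A$ would be tied.

(c) By (3), each independence cuts the same sets as some d-separation. Apply Lemma 8(b) and (c). ∎

### A2.5 Proof of Theorem 3

By (3), every set $Y$ computed in Phase 2 satisfies $v\perp Y\mid S$. By Lemma 2(c), no tied set is removed.

Let a listed set $A$ be untied. Take $v$ from Lemma 2(b), and consider the iteration with $S=\mathrm{pa}(v)$. Then $Y\supseteq\mathrm{pre}(v)$, so $A\subseteq\mathrm{cl}(Y+v)$, while $A\not\subseteq\mathrm{cl}(S+v)$. Weak union gives $v\perp Y\mid\mathrm{pre}(v)$. By (1),
$$\mathrm{cl}(\mathrm{pre}(v)+v)\cap\mathrm{cl}(Y)=\mathrm{cl}(\mathrm{pre}(v)),$$
so $A\not\subseteq\mathrm{cl}(Y)$. Thus $A$ is removed. Phase 3 is correct by the proof of Lemma 2(a).

There are $O(d^{k+1})$ iterations. Each uses $O(d)$ tests to compute $Y$ and the closures, and $O(d^3)$ time to scan the list. ∎

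### A2.6 Proof of Theorem 4

We show that every d-separation $X\perp_HY\mid S$ splits $G$, by lexicographic induction on $(|\mathrm{cl}(S)|,|S|)$. By Lemma 8(a) and (d), it suffices to treat single variables $x,y\notin\mathrm{cl}(S)$.

*Case 1: $S\not\subseteq\mathrm{An}_H(\{x,y\})$.* Let $s$ be the last member of $S\setminus\mathrm{An}_H(\{x,y\})$ in a topological order of $H$. It has no child in $\mathrm{An}_H(S+x+y)$. Take a partition $(X',S,Y')$ from (F2), with, say, $\mathrm{fa}_H(s)\subseteq X'S$. Moving $s$ to $X'$ shows that $\{x,s\}\perp_Hy\mid S\setminus\{s\}$. This triple splits $G$ by induction. By weak union, so does $(x,y\mid S)$.

*Case 2: $S\subseteq\mathrm{An}_H(\{x,y\})$.* Since $x\perp y\mid S$, Assumption 3 for $G$ gives $S'\subseteq\mathrm{cl}(S)$ with $x\perp_Gy\mid S'$. If $\mathrm{cl}(S')=\mathrm{cl}(S)$, Lemma 8(a) and (b) finish the step.

Otherwise, apply Assumption 3 for $H$ to $x\perp y\mid S'$. It gives a d-separator in $H$ contained in $\mathrm{cl}(S')$. Restrict the corresponding partition from (F2) to $\mathrm{An}_H(\{x,y\})$, obtaining $(X',S_0,Y')$. Then $X'\perp_HY'\mid S_0$ and $\mathrm{cl}(S_0)\subsetneq\mathrm{cl}(S)$, so this triple splits $G$ by induction. Since $S\subseteq X'S_0Y'$, weak union and decomposition show that $(x,y\mid S_0S)$ splits $G$. As $\mathrm{cl}(S_0S)=\mathrm{cl}(S)$, the induction is complete.

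Now let $A$ be tied in $G$. If it were untied in $H$, Lemma 2(b) would give a d-separation $v\perp_H\mathrm{pre}_H(v)\setminus\mathrm{pa}_H(v)\mid\mathrm{pa}_H(v)$ that cuts $A$. This triple splits $G$, contradicting Lemma 8(c). By symmetry the tied sets coincide, and Lemma 2(a) gives $[G]=[H]$.

By (4), every NDC variable is noisy and forms its own block, and $H$ and $\bar H$ induce the same subgraph on the NDC. ∎

### A2.7 Proof of Theorem 5

A *completion* of $\Gamma\in\mathcal C$ is a DAG obtained by giving each derived variable a parent set that determines it.

The graph $\bar G$ has a completion, which we call its *birth completion*. List the constants first. Then, for each noisy $v$ in order, list $B_v$ followed by the derived variables born at $v$. Give each derived variable all its predecessors as parents. The predecessors of the block $B_v$ are exactly $\mathrm{cl}(\mathrm{pre}(v))$.

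**Lemma 9 (Completions).** *Let $G$ be Markov.*

*(a) If one member of $\mathcal C$ has a completion $H$, every member has a completion Markov equivalent to $H$.*

*(b) Every completion of every member of $\mathcal C$ is Markov.*

*Proof.* (a) Two members of $\mathcal C$ disagree only on edges with both ends outside $R$. A completion does not change the parents of those ends. The reversals given by (F3) are therefore covered in the completion too.

(b) We have $B_v\perp\mathrm{cl}(\mathrm{pre}(v))\mid\mathrm{cl}(\mathrm{pa}(v))$. By weak union and (F1), the birth completion is Markov. By (a), each $\Gamma\in\mathcal C$ has a Markov completion $H_0$.

In any completion, a derived variable is determined by the non-derived variables that precede it. Hence the pairs $(\{a\},\mathrm{pa}_\Gamma(a))$ for $a\notin R$, in a topological order of $H_0$, form an ordered system.

Let $H$ be another completion of $\Gamma$, and let $Q_a$ be the non-derived predecessors of $a$ in $H$. Then $\mathrm{pa}_\Gamma(a)\subseteq\mathrm{pre}_H(a)\subseteq\mathrm{cl}(Q_a)$. By induction along $H$, Lemma 7(b) shows that each $Q_a$ is grounded in this system and that $a\perp\mathrm{pre}_H(a)\mid\mathrm{pa}_\Gamma(a)$. The corresponding statements for derived variables are trivial. Apply (F1). ∎

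**Proof of part (a).** Order the blocks of $G'$ with their noisy vertices first. If $[G]=[G']$, the birth completion of $\bar G'$ is Markov for $P$ by Lemma 9(b). So, in $P$,
$$v\perp\mathrm{cl}(\mathrm{pre}_{G'}(v))\mid\mathrm{cl}(\mathrm{pa}_{G'}(v))$$
for each noisy vertex of $G'$. By (F1), $G'$ is Markov for $P$.

Under Assumption 4, (3) now shows that every independence of $P'$ holds in $P$, and symmetrically. Conversely, if the independencies coincide, then $G'$ is admissible for $P$, and Theorem 4 applies.

**Proof of part (b).** An admissible DAG $H$ realizes $\bar H$ when each noisy vertex is first in its block, and $\bar H\in\mathcal C$ by Theorem 4. We prove the converse in three steps.

*Step 1: a local form of Assumption 4.* For a closed set $F$, an *$F$-pair* is a pair $(L,M)$ of supersets of $F$ that is inclusion-maximal subject to $L\perp M\mid F$. Both sets are closed, and $L\cap M=F$ by (1). Call $(a,T)$ *legal* if, for every closed $F$ and every $F$-pair with $a\in LM$, the set $T+a$ lies in $L$ or in $M$.

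We show that a Markov DAG $H$ satisfies Assumption 4 if and only if every $(a,\mathrm{pa}_H(a))$ is legal. Suppose that it satisfies Assumption 4, and let $(L,M)$ be an $F$-pair. By (3) and (F2), $\mathrm{An}_H(LM)$ has a partition $(X',F,Y')$ with $L\subseteq X'F$, $M\subseteq Y'F$, and each family on one side. Since $X'\perp Y'\mid F$, maximality forces both inclusions to be equalities. This gives legality.

Conversely, let $x\perp y\mid F$ with $x,y\notin F$, and extend $(F+x,F+y)$ to an $F$-pair $(L,M)$. By legality, $LM$ is ancestral in $H$, with each family on one side. Then (F2) gives $x\perp_Hy\mid F$.

*Step 2: a completion of $\bar G$ satisfying Assumption 4.* Put $\Delta(z)=\mathrm{pa}_G(z)$ for $z\in R$, and $\Delta(a)=\mathrm{cl}(\mathrm{fa}_G(v))$ for $a\in B_v$. Every $(a,\Delta(a))$ is legal. For derived variables this is Step 1. For $a\in B_v$, the Markov property and (1) show that $a$ is $v$ or a descendant of $v$. So $a\in LM$ implies $v\in LM$, and then $\mathrm{cl}(\mathrm{fa}_G(v))$ lies on one side.

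Starting from $Q=\emptyset$, repeatedly append vertices to $Q$ by either rule:

1. Append a block $B_v$ if $\mathrm{cl}(\mathrm{pa}_G(v))\subseteq Q$.
2. Append $z\in R$, with parent set $T\subseteq Q$, if $z\in\mathrm{cl}(T)$ and $(z,T)$ is legal.

Suppose that the process stops with $Q\ne V$. On $V\setminus Q$, draw an arc from $a$ to each member of $\Delta(a)\setminus Q$. Choose a strongly connected component $K$ with no outgoing arcs, and let $w$ be its first vertex in the order of $G$.

If $w\in R$, then $\mathrm{pa}_G(w)\subseteq Q$ and rule 2 applies. So $w\in B_v$ for some $v$. Blocks are appended whole, so $v\notin Q$, and hence $v\in K$. Since $v$ precedes or equals $w$, we get $w=v$. Therefore $\mathrm{pa}_G(v)\subseteq Q$.

Rule 1 does not apply, so there is $z\in\mathrm{cl}(\mathrm{pa}_G(v))\setminus Q$, and $z\in K$. If $z$ were in a block $B_u$, then $u$ would be in $K$ and would precede $v$. Thus $z\in R$. There is a path of arcs from $z$ to $v$. By legality along this path, $z\in LM$ implies $v\in LM$, and then $\mathrm{pa}_G(v)+z\subseteq\Delta(v)$ lies on one side. So $(z,\mathrm{pa}_G(v))$ is legal and rule 2 applies, a contradiction.

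The process therefore produces a completion of $\bar G$ whose families are all legal. By Lemma 9(b) and Step 1, it satisfies Assumptions 1 and 4. By Lemma 9(a), every member of $\mathcal C$ has such a completion.

*Step 3: prescribing parents.* Let $H$ be such a completion of $\Gamma$. Its noisy vertices are $N_\Gamma$. Order the blocks of $H$ with these vertices first. By Theorem 4, $\bar H\in\mathcal C$, so $\bar H$ also has such a completion $H'$. In $H'$, each $v\in N_\Gamma$ has parent set $\mathrm{cl}(\mathrm{pa}_\Gamma(v))$, and all other vertices are noiseless.

Shrink the parent set of each $v\in N_\Gamma$ to $T_v$, and every other parent set to a minimal determining subset. The statements in (F1) are preserved. Deleting edges preserves d-separations, so Assumption 4 is preserved too. The resulting DAG has the required properties. ∎

### A2.8 Proof of Theorem 6

Invertibility gives the exchange property: if $b\in\mathrm{cl}(S+a)\setminus\mathrm{cl}(S)$, then $a\in\mathrm{cl}(S+b)$. Indeed, for $b\neq a$, a minimal subset of $S+a$ that determines $b$ contains $a$ and forms a MinDC with $b$. Thus $\mathrm{cl}$ is a matroid closure. Its independent sets are the irredundant sets, and its circuits are the MinDCs.

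Call a set *free* if all its subsets are closed, or equivalently if it is closed and irredundant. A set $S$ is free exactly when $|C\setminus S|\ge2$ for every MinDC $C$. So condition (i) says that NDC variables have free parent sets. In a reduced DAG, children of NDC variables are noisy, because the family of a noiseless vertex is a MinDC.

*Sufficiency.* Consider the following property of $\Gamma\in\mathcal C$:

> (∗) Every NDC variable has a free parent set, and every child $a$ of an NDC variable has $\mathrm{pa}_\Gamma(a)$ and $\mathrm{fa}_\Gamma(a)$ closed.

By (4) and conditions (i) and (ii), $\bar G$ satisfies (∗). We show that reversing a covered edge $a\to b$ preserves it. Put $\Pi=\mathrm{pa}_\Gamma(a)$. Only the families of $a$ and $b$ change.

- If $b$ is in the NDC, then $\Pi+a$ is free. By (4), so is $\Pi+a+b$. Both new families are subsets of this set.
- If $a$ is in the NDC, then $\Pi+a$ is free and $\Pi+a+b$ is closed. As $b\notin\mathrm{cl}(\Pi+a)$, the latter set is also irredundant, hence free.
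- If neither is in the NDC but $\Pi$ meets it, then $\Pi$, $\Pi+a$ and $\Pi+a+b$ are closed. By exchange, $a\notin\mathrm{cl}(\Pi+b)$, so $\Pi+b$ is closed.
- Otherwise (∗) imposes nothing on these two families.

By (F3), all members of $\mathcal C$ satisfy (∗).

Let a reduced DAG $H$ realize $\Gamma$, and let $n$ be in the NDC. A free set is the closure of no other set, so $\mathrm{pa}_H(n)=\mathrm{pa}_\Gamma(n)$. If $n\to a$ is an edge of $\Gamma$, then $a\in N_\Gamma$ by (∗), and (4) gives $n\in\mathrm{pa}_H(a)$. If $n\to a$ is an edge of $H$, then $a$ is noisy, and (4) gives $n\in\mathrm{pa}_\Gamma(a)$. So $H$ and $\Gamma$ agree on all edges incident to the NDC. Theorem 5(b) now gives both assertions.

*Necessity.* Suppose that (i) fails at $n$. Then $\mathrm{pa}_G(n)$ is irredundant but not closed. Since no variable is constant, any further member of its closure extends to a different matroid basis $T$ of that closure. By Theorem 5(b), there is a reduced DAG $H$ satisfying Assumptions 1 and 4 that has the same noisy vertices and the same noisy families as $G$, except that $\mathrm{pa}_H(n)=T$.

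Choose $p\in\mathrm{pa}_G(n)\setminus T$. It lies in the DC by (4). It is not a child of $n$ in $H$, since it is either noiseless or has the same parents as in $G$. So the BS adjacency between $p$ and $n$ is lost.

Suppose instead that (ii) fails, with $n\to v$ and $b\in B_v\setminus\{v\}$. Let $\Gamma$ be $\bar G$ with $b$ first in this block. By exchange, $v\in\mathrm{cl}(\mathrm{pa}_G(v)+b)$, so $v$ lies in the DC and $v\notin N_\Gamma$. Take a reduced realization $H$ of $\Gamma$ from Theorem 5(b). In $H$, the vertex $v$ is noiseless, so $n$ is not its parent. Nor is $v$ a parent of $n$, because $\mathrm{pa}_H(n)\subseteq\mathrm{cl}(\mathrm{pa}_G(n))\subseteq\mathrm{cl}(\mathrm{pre}_G(v))$, and the last set excludes $v$. So the BS adjacency between $n$ and $v$ is lost. ∎
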